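# A short convergence proof for the generalized alternating direction method of multipliers with semi-proximal terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu and Wei proved that the generalized alternating direction method of multipliers (ADMM), with semi-proximal terms centered at the previous unrelaxed iterates, converges for every relaxation factor in $(0,2)$. Their theorem concerns two-block convex problems in Euclidean spaces, and it assumes a Karush–Kuhn–Tucker (KKT) point and a positive definiteness condition on the two subproblems. We give a simpler proof under the same assumptions. In the Douglas–Rachford variable, the multiplier step and the relaxation step merge into one recursion. Expanding one square then gives an exact descent identity for a sum of three squared distances, and convergence follows from it. One more use of monotonicity recovers the descent inequality of Lu and Wei with all its terms and constants.

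**Keywords:** Convex optimization; Alternating direction method of multipliers; Semi-proximal terms; Douglas–Rachford splitting

## 1 Introduction

Throughout, $\mathcal X$, $\mathcal Y$, and $\mathcal Z$ are finite dimensional real inner product spaces. The problem under study is

$$
\min_{x\in\mathcal X,\ y\in\mathcal Y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=c. \tag{1}
$$

Here $f$ and $g$ are closed proper convex functions with values in $(-\infty,+\infty]$, the maps $A:\mathcal X\to\mathcal Z$ and $B:\mathcal Y\to\mathcal Z$ are linear, and $c\in\mathcal Z$. A triple $(x,y;\lambda)$ is a KKT point if

$$
A^*\lambda\in\partial f(x),\qquad B^*\lambda\in\partial g(y),\qquad Ax+By=c. \tag{2}
$$

In that case $(x,y)$ solves (1) and $\lambda$ solves its dual. For $\sigma>0$, the augmented Lagrangian of (1) is

$$
\mathcal L_\sigma(x,y;\lambda):=f(x)+g(y)-\langle\lambda,Ax+By-c\rangle+\frac\sigma2\|Ax+By-c\|^2 .
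$$

The ADMM of Glowinski and Marroco [1] and Gabay and Mercier [2] minimizes $\mathcal L_\sigma$ in one block at a time and then updates the multiplier. Gabay [3] identified it with the Douglas–Rachford splitting of Lions and Mercier [4], applied to the dual problem. Eckstein and Bertsekas [5] used this link to introduce a relaxation factor $\rho\in(0,2)$, which gives the generalized ADMM. Proximal terms were added to ADMM by Eckstein [6], and Fazel et al. [7] allowed them to be semidefinite. Xiao et al. [8] described two ways of combining relaxation with such terms and analyzed one of them. Lu and Wei [9, Theorem 3.3] established a descent inequality and global convergence for the other.

Several analyses of this second method are available, some with the blocks written in the opposite order. Lu and Wei [9] and Wang et al. [10] use a five-term Lyapunov function, whose decrease they obtain from an auxiliary estimate between consecutive iterates. Adona et al. [11] use such an estimate to place the method in a hybrid proximal extragradient framework. Sun [12] works in Hilbert spaces with a partial primal-dual gap and treats $\rho<1$ and $\rho\ge1$ separately. The result closest to our argument is a Fejér inequality of Fang et al. [13] in a metric that couples the multiplier with one primal block. It is recorded, for positive definite proximal terms, in [14, Lemma 4.1].

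This paper gives a simpler proof of the whole theorem of Lu and Wei. The idea is to measure the error just before the $x$-step, and to use the Douglas–Rachford variable in place of the multiplier. The Lyapunov function is then a sum of three separate squares, and its decrease is given by an identity. The convergence argument uses the monotonicity of $\partial f$ and of $\partial g$ once each, against a KKT point. It needs no estimate between consecutive iterates, no block matrix calculation, and no case distinction on $\rho$. A third use of monotonicity is needed only to reproduce the particular inequality stated in [9].

The ingredients are classical. The Douglas–Rachford variable comes from [3–5] and also occurs, up to sign, among the auxiliary variables of [12]. Without proximal terms, Lemma 3.1 below gives the familiar Fejér estimate for relaxed Douglas–Rachford splitting. The polarization of the proximal terms and the closing subsequence argument are standard; see, e.g., [7, 9]. Our contribution is the short proof that results from this choice of Lyapunov function.

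Section 2 collects the facts we use and recalls the method. Section 3 contains the proof, and Sect. 4 closes the paper.

## 2 Preliminaries

We first fix the notation and then identify the variant of ADMM to be analyzed.

### 2.1 Basic concepts

For a self-adjoint positive semidefinite operator $G$, write $\|p\|_G^2:=\langle Gp,p\rangle$. Note that $\|Gp\|^2\le\|G\|\,\|p\|_G^2$. As in [9], $\Sigma_f$ and $\Sigma_g$ are self-adjoint positive semidefinite operators, possibly zero, such that

$$
\langle u-u',x-x'\rangle\ge\|x-x'\|_{\Sigma_f}^2,\qquad
\langle v-v',y-y'\rangle\ge\|y-y'\|_{\Sigma_g}^2 \tag{3}
$$

whenever $u\in\partial f(x)$, $u'\in\partial f(x')$, $v\in\partial g(y)$, and $v'\in\partial g(y')$. The subdifferential of a closed proper convex function has a closed graph [15, Theorem 24.4].

Since $2\langle G(p-q),p\rangle=\|p\|_G^2-\|q\|_G^2+\|p-q\|_G^2$, for all vectors $e,p,q$ and every real number $s$ we have

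$$
\langle e-G(p-q),p\rangle\ge s
\quad\Longrightarrow\quad
2\langle e,p\rangle+\|q\|_G^2-\|p\|_G^2\ge 2s+\|p-q\|_G^2 . \tag{4}
$$

### 2.2 Generalized ADMM with proximal terms

The generalized ADMM can be written as an ADMM pass from a point $\tilde\omega_k=(\tilde x_k,\tilde y_k;\tilde\lambda_k)$ to a point $\omega_k=(x_k,y_k;\lambda_k)$, followed by a relaxation of all the variables. This form is due to Chen; see [8, Sect. 2]. Proximal terms can be centered either at the relaxed point $(\tilde x_k,\tilde y_k)$, as in [8], or at the previous output $(x_{k-1},y_{k-1})$, as in [9]. We consider the second choice.

## 3 Global convergence

We begin with the algorithm of [9].

**Algorithm sPGADM** Fix $\rho\in(0,2)$, $\sigma>0$, and self-adjoint positive semidefinite operators $S$ on $\mathcal X$ and $T$ on $\mathcal Y$ with

$$
\Sigma_f+S+A^*A\succ0,\qquad \Sigma_g+T+B^*B\succ0. \tag{5}
$$

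Starting from any $\tilde\omega_1$, $x_0$, and $y_0$, perform the following steps for $k=1,2,\dots$.

*Step 1 (main step).*

$$
x_k:=\arg\min_x\Big\{\mathcal L_\sigma(x,\tilde y_k;\tilde\lambda_k)+\tfrac12\|x-x_{k-1}\|_S^2\Big\}, \tag{6a}
$$

$$
\lambda_k:=\tilde\lambda_k-\sigma(Ax_k+B\tilde y_k-c), \tag{6b}
$$

$$
y_k:=\arg\min_y\Big\{\mathcal L_\sigma(x_k,y;\lambda_k)+\tfrac12\|y-y_{k-1}\|_T^2\Big\}. \tag{6c}
$$

*Step 2 (relaxation step).*

$$
\tilde\omega_{k+1}:=\tilde\omega_k+\rho(\omega_k-\tilde\omega_k). \tag{7}
$$

Terms of $\mathcal L_\sigma$ that do not depend on the minimization variable are omitted in (6a) and (6c). Because the starting data are arbitrary, a preliminary pass from a point $\tilde\omega_0$ is also covered. By (3) and (5), the subdifferential of each subproblem objective is strongly monotone as well as maximal monotone. Such a mapping has exactly one zero [16, Proposition 12.54], so the iterates are well defined.

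**Assumption A** The system (2) has a solution.

Let $\bar\omega=(\bar x,\bar y;\bar\lambda)$ be any KKT point. Put $x_k^e:=x_k-\bar x$, $y_k^e:=y_k-\bar y$, $\lambda_k^e:=\lambda_k-\bar\lambda$, and

$$
\Delta x_k:=x_k-x_{k-1},\qquad \Delta y_k:=y_k-y_{k-1},\qquad r_k:=Ax_k+By_k-c=Ax_k^e+By_k^e .
$$

In view of (6b), the optimality conditions of (6a) and (6c) read

$$
A^*\lambda_k-S\Delta x_k\in\partial f(x_k),\qquad
B^*(\lambda_k-\sigma r_k)-T\Delta y_k\in\partial g(y_k). \tag{8}
$$

Compare these inclusions with (2) by means of (3). Then apply (4), with $(p,q)=(x_k^e,x_{k-1}^e)$ and $(p,q)=(y_k^e,y_{k-1}^e)$ respectively. This gives

$$
P_k:=2\langle\lambda_k^e,Ax_k^e\rangle+\|x_{k-1}^e\|_S^2-\|x_k^e\|_S^2\ \ge\ 2\|x_k^e\|_{\Sigma_f}^2+\|\Delta x_k\|_S^2, \tag{9}
$$

$$
Q_k:=2\langle\lambda_k^e-\sigma r_k,By_k^e\rangle+\|y_{k-1}^e\|_T^2-\|y_k^e\|_T^2\ \ge\ 2\|y_k^e\|_{\Sigma_g}^2+\|\Delta y_k\|_T^2. \tag{10}
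$$

The error in the Douglas–Rachford variable and our Lyapunov function are

$$
z_k:=\lambda_k^e+\sigma Ax_k^e,\qquad
\psi_k:=\frac1{\sigma\rho}\|z_k\|^2+\|x_{k-1}^e\|_S^2+\|y_{k-1}^e\|_T^2 .
$$

The first lemma shows that $\psi_k$ is nonincreasing, and the second shows that it controls the whole error.

**Lemma 3.1** *For every KKT point $\bar\omega$ and every $k\ge1$,*

$$
z_{k+1}=z_k-\sigma\rho\,r_k, \tag{11}
$$

$$
\psi_k-\psi_{k+1}=P_k+Q_k+\sigma(2-\rho)\|r_k\|^2 . \tag{12}
$$

*Proof* By (6b) and $A\bar x+B\bar y=c$, we have $z_k=(\tilde\lambda_k-\bar\lambda)-\sigma B(\tilde y_k-\bar y)$. Hence (7) and (6b) give

$$
z_{k+1}-z_k=\rho\big[(\lambda_k-\tilde\lambda_k)-\sigma B(y_k-\tilde y_k)\big]=-\sigma\rho\,r_k,
$$

which is (11). Expanding the square,

$$
\frac1{\sigma\rho}\big(\|z_k\|^2-\|z_{k+1}\|^2\big)=2\langle z_k-\sigma r_k,r_k\rangle+\sigma(2-\rho)\|r_k\|^2 .
$$

Since $z_k-\sigma r_k=\lambda_k^e-\sigma By_k^e$ and $r_k=Ax_k^e+By_k^e$,

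$$
\langle z_k-\sigma r_k,r_k\rangle=\langle\lambda_k^e,Ax_k^e\rangle+\langle\lambda_k^e-\sigma r_k,By_k^e\rangle .
$$

Adding the differences of the $S$- and $T$-terms of $\psi_k$ yields (12). □

**Lemma 3.2** *There is a constant $C$ such that $\|\omega_k-\bar\omega\|^2\le C\psi_k$ for every KKT point $\bar\omega$ and every $k\ge1$.*

*Proof* From $P_k\ge0$ and $\rho<2$ we get

$$
\|\lambda_k^e\|^2+\sigma^2\|Ax_k^e\|^2=\|z_k\|^2-2\sigma\langle\lambda_k^e,Ax_k^e\rangle\le\|z_k\|^2+\sigma\|x_{k-1}^e\|_S^2\le2\sigma\psi_k .
$$

From (12), (9), (10), and $\psi_{k+1}\ge\|x_k^e\|_S^2+\|y_k^e\|_T^2$ we get

$$
\|x_k^e\|_{\Sigma_f+S}^2+\|y_k^e\|_{\Sigma_g+T}^2+\sigma(2-\rho)\|r_k\|^2\le\psi_k .
$$

As $By_k^e=r_k-Ax_k^e$, a fixed multiple of $\psi_k$ therefore bounds $\|\lambda_k^e\|^2$, $\|x_k^e\|^2_{\Sigma_f+S+A^*A}$, and $\|y_k^e\|^2_{\Sigma_g+T+B^*B}$. The claim follows from (5). □

To state the theorem in its original form, we recall the function used in [9]:

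$$
\begin{aligned}
\phi_k:={}&\frac1{\sigma\rho}\|\lambda_k^e+\sigma(1-\rho)Ax_k^e\|^2+\|x_k^e\|_S^2+\|y_{k-1}^e\|_T^2\\
&+\frac{2-\rho}{\rho}\|\Delta x_k\|_S^2+\sigma(2-\rho)\|Ax_k^e\|^2 .
\end{aligned}
$$

**Theorem 3.3** (Lu and Wei [9]) *Let Assumption A hold, and let $\{(x_k,y_k;\lambda_k)\}$ be generated by Algorithm sPGADM, with $\rho\in(0,2)$ and $S,T$ satisfying (5). Then, for every KKT point $\bar\omega$ and every $k\ge1$,*

$$
\begin{aligned}
\phi_k-\phi_{k+1}\ge{}&2\|x_{k+1}^e\|_{\Sigma_f}^2+2\|y_k^e\|_{\Sigma_g}^2+\sigma(2-\rho)\|Ax_{k+1}^e+By_k^e\|^2\\
&+\|\Delta x_{k+1}\|_S^2+\|\Delta y_k\|_T^2\\
&+\frac{2(2-\rho)}{\rho}\|\Delta x_{k+1}\|_{\Sigma_f}^2+\frac{\sigma(2-\rho)^2}{\rho}\|A\Delta x_{k+1}\|^2 .
\end{aligned} \tag{13}
$$

*Moreover, the sequence $\{(x_k,y_k;\lambda_k)\}$ converges to a KKT point of (1).*

*Proof* The two assertions are proved independently.

*The inequality.* Set $\theta:=(2-\rho)/\rho$. The first norm in $\phi_k$ is that of $z_k-\sigma\rho Ax_k^e$, and

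$$
\frac1{\sigma\rho}\|z_k-\sigma\rho Ax_k^e\|^2+\sigma(2-\rho)\|Ax_k^e\|^2=\frac1{\sigma\rho}\|z_k\|^2-2\langle\lambda_k^e,Ax_k^e\rangle .
$$

Thus $\phi_k=\psi_k-P_k+\theta\|\Delta x_k\|_S^2$, and (12) becomes

$$
\phi_k-\phi_{k+1}=P_{k+1}+Q_k+\theta\big[\sigma\rho\|r_k\|^2+\|\Delta x_k\|_S^2-\|\Delta x_{k+1}\|_S^2\big]. \tag{14}
$$

Put $d:=A\Delta x_{k+1}$, so that (11) reads $\lambda_{k+1}-\lambda_k=-\sigma(\rho r_k+d)$. As in [9], apply (3) to the first inclusion of (8) at the indices $k+1$ and $k$. Then (4), with $(p,q)=(\Delta x_{k+1},\Delta x_k)$, gives

$$
-2\sigma\langle\rho r_k+d,d\rangle+\|\Delta x_k\|_S^2-\|\Delta x_{k+1}\|_S^2\ge2\|\Delta x_{k+1}\|_{\Sigma_f}^2 .
$$

Consequently, the bracket in (14) is at least

$$
2\|\Delta x_{k+1}\|_{\Sigma_f}^2+\sigma\rho\|r_k+d\|^2+\sigma(2-\rho)\|d\|^2 .
$$

Since $r_k+d=Ax_{k+1}^e+By_k^e$, inserting this bound, (9) at index $k+1$, and (10) into (14) gives (13).

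*Convergence.* Summing (12) and using (9) and (10) shows that $r_k$, $S\Delta x_k$, and $T\Delta y_k$ tend to zero. Since $\psi_k\le\psi_1$, Lemma 3.2 shows that $\{\omega_k\}$ is bounded, so some subsequence $\{\omega_{k_i}\}$ has a limit $\omega_\infty$. Passing to the limit in (8), by closedness of the graphs, we find that $\omega_\infty$ is a KKT point.

Now take $\bar\omega:=\omega_\infty$. By (11),

$$
\psi_{k_i+1}=\frac1{\sigma\rho}\|\lambda_{k_i}^e+\sigma Ax_{k_i}^e-\sigma\rho\,r_{k_i}\|^2+\|x_{k_i}^e\|_S^2+\|y_{k_i}^e\|_T^2\longrightarrow0 .
$$

The nonincreasing sequence $\{\psi_k\}$ therefore tends to zero, and Lemma 3.2 gives $\omega_k\to\omega_\infty$. □

**Remark 3.4** The relation $\phi_k=\psi_k-P_k+\theta\|\Delta x_k\|_S^2$ explains the earlier Lyapunov functions. After the blocks are exchanged, $\psi_k-P_k$ is the squared distance in the Fejér inequality of Fang et al. [13]; see [14, (4.2) and Lemma 4.1]. Its extra coupling term $-2\langle\lambda_k^e,Ax_k^e\rangle$ comes from subtracting $P_k$, that is, from measuring the error after the $x$-step. The function of [9, 10] also carries the term $\theta\|\Delta x_k\|_S^2$. Neither term is needed for convergence.

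## 4 Conclusions

We have reproved the theorem of Lu and Wei for every $\rho\in(0,2)$, assuming, as they do, a KKT point and the condition (5). The proof rests on the recursion (11) and the identity (12) obtained by squaring it. Condition (5) turns the resulting Lyapunov function into a bound on the full error, and a standard subsequence argument gives convergence. The original descent inequality is the same identity shifted by half an iteration, combined with one further monotonicity inequality.
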